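\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\def\R{\mathbb{R}}\def\I{\mathbb{I}}\def\Ocal{\mathcal{O}}\def\Acal{\mathcal{A}}
\def\Bcal{\mathcal{B}}\def\Fcal{\mathcal{F}}\def\Wcal{\mathcal{W}}\def\Jcal{\mathcal{J}}

\title{\bf Bayesian Nonparametric Inference in Elliptic PDEs with Vanishing and Sign-Changing Sources: Convergence Rates and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}\\
We study the recovery of the diffusivity $f$ in the elliptic equation $\nabla\cdot(f\nabla u)=s$ from $n$ noisy point values of the solution. The known convergence rates for Gaussian priors require a strictly positive source $s$, or a similar non-degeneracy condition. We remove this requirement. For every smooth source, the posterior recovers the flux at an algebraic rate. It recovers $f$ at an algebraic rate whenever the gradient of the true solution vanishes to finite order, and otherwise no estimator does so locally uniformly. For non-negative sources vanishing to order $m\ge2$ in dimension $d$, and large Sobolev regularity $\alpha$, a Gaussian series prior on the Dirichlet--Laplacian eigenbasis attains the rate $n^{-\alpha/(2\alpha+2m+d+3)}$, which for even $m$ is minimax optimal for this class of sources. For sources that change sign this formula fails. We give upper and lower bounds for them, whose exponents in the plane agree up to $O(\alpha^{-2})$.

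\section{Introduction}

The coefficients of a partial differential equation (PDE) often have to be inferred from measurements of its solution. A standard example is steady flow through a porous medium occupying a bounded domain $\Ocal\subset\R^d$ with smooth boundary. The pressure $u=u_f$ solves
\begin{equation}\label{Eq:PDE}
\begin{cases}
\nabla\cdot(f\nabla u)=s & \text{on }\Ocal,\\
u=b & \text{on }\partial\Ocal,
\end{cases}
\end{equation}
where the \textit{source} $s\in C^\infty(\overline\Ocal)$ and the boundary values $b\in C^\infty(\partial\Ocal)$ are known, and the \textit{diffusivity} $f>0$ is not. The data $D_n=\{(Y_i,X_i)\}_{i=1}^n$ are given by
\begin{equation}\label{Eq:Obs}
Y_i=u_f(X_i)+\sigma W_i,\qquad i=1,\dots,n,
\end{equation}
with known $\sigma>0$, uniformly distributed $X_i\in\Ocal$ and standard normal $W_i$, all independent.

In the Bayesian approach \cite{S10,N23}, $f$ is given a prior distribution, and one asks how fast the posterior concentrates around the diffusivity $f_0$ that generated the data. Giordano and Nickl \cite{GN20} obtained algebraic rates for scaled Gaussian priors. Giordano \cite[Theorem 1]{G} extended them to a class of priors that includes truncated series of Dirichlet--Laplacian eigenfunctions. Faster rates are known for penalised least squares \cite{NvdGW20}, and Giordano and Szab\'o \cite{GS} have recently matched these, up to logarithms, with adaptive Bayesian procedures. Rei\ss{} and Wang \cite{RW} identified the minimax rate, up to logarithms, near a constant diffusivity on a ball. Linear functionals are treated in \cite{LCH}.

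These results on $f$ assume that $\inf s>0$. The hypothesis can be replaced by a non-degeneracy condition going back to Richter \cite{R81}, see \cite{N23}, but that condition still forces $s>0$ at every critical point of the solution. A general medium with both sources and sinks is therefore not covered. For such media, uniqueness in the noiseless problem was proved by Chicone and Gerlach \cite{CG87} and by Bachmayr and Nguyen \cite{BN19}. The latter also obtained H\"older stability for $d=1$, and showed that its exponent depends on the source. For $s\equiv0$, H\"older stability is due to Alessandrini and coauthors \cite{A86,ADFV17}.

The present paper develops the statistical theory without positivity. In Section \ref{Sec:Methods} we keep the priors of \cite{G} and allow arbitrary smooth $s$ and $b$. Theorem \ref{Theo:Main} shows that the flux $f\nabla u_f$ is always recovered at an algebraic rate, and that the recovery of $f$ is governed by the order of vanishing of $\nabla u_{f_0}$. For an open and dense set of sources, this gives explicit rates at every ground truth, with exponents that approach $1/2$ as the regularity grows.

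In Section \ref{Sec:Results} we turn to optimal rates when $s$ vanishes to order $m$ and $f_0$ has large Sobolev regularity $\alpha$ (Theorems \ref{Theo:Series} and \ref{Theo:Lower}). Writing rates as $n^{-\alpha/(2\alpha+\nu)}$, we obtain the following values of $\nu$. The upper bounds are attained by Gaussian series priors.
\begin{center}
\begin{tabular}{lll}
\hline
Class of sources & Upper bound & Lower bound\\
\hline
one sign, $m\ge2$ even & $2m+d+3$ & $2m+d+3$\\
any sign, $m$ odd, $d=2$ & $2m+6+O(1/\alpha)$ & $2m+6$, up to logarithms\\
any sign, $m$ odd, $d\ge3$ & $2m+d+6+O(1/\alpha)$ & $2m+d+4$, up to logarithms\\
\hline
\end{tabular}
\end{center}

The proofs, given in the appendices, build on several earlier ideas. Integration along the gradient flow of $u_{f_0}$ is used in \cite{R81,CG87,LCH}. The $L^1$-estimate with weight $|\nabla u_{f_0}|^2$, and its conversion into H\"older stability, come from \cite{A86,ADFV17}. For sources of one sign we start from the energy identity of \cite{BCDPW17,NvdGW20}, combined with duality as in \cite[Proposition 3.1]{GS}. Our main additions are a bound on the posterior spread in terms of the time that the flow spends in suitable sets, and estimates for this time. The estimates rest on Yomdin's quantitative Sard theorem \cite{YC04}, and are in the spirit of the length bounds in \cite{DK21} and the intersection counts in \cite{K91}.

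\section{Materials and Methods}\label{Sec:Methods}

\subsection{Likelihood, Prior and Posterior}

Let $f_{\min}\in(0,1)$, and let $\Phi:\R\to(f_{\min},\infty)$ be a smooth bijection with $\Phi(0)=1$, $\Phi'>0$ and bounded derivatives of every positive order. We write $f=\Phi\circ F$, $f_0=\Phi\circ F_0$ and $u_0=u_{f_0}$, and denote by $H_0^\alpha$ the closure of $C_c^\infty(\Ocal)$ in $H^\alpha(\Ocal)$. A prior $\Pi_n$ for $F$ gives the posterior
$$
d\Pi_n(F|D_n)\propto e^{l_n(F)}d\Pi_n(F),\qquad l_n(F):=-\frac1{2\sigma^2}\sum_{i=1}^n[Y_i-u_{\Phi\circ F}(X_i)]^2,
$$
and the estimator $\bar f_n:=\Phi\circ E^{\Pi_n}[F|D_n]$. The law of the data is denoted by $P_f$, and the symbols $O_P$ and $o_P$ refer to $P_{f_0}$. The following are the hypotheses on the prior and the truth under which \cite[Theorem 1]{G} recovers $f$.

\medskip
\noindent\textbf{Condition (P).} Let $\beta\ge2$ and $\alpha>\beta+d/2$ be integers, and let $\epsilon_n:=n^{-(\alpha+1)/(2\alpha+2+d)}$. The prior $\Pi_n$ is the law of $n^{-d/(4\alpha+4+2d)}V_n$, where $V_n$ is a centred Gaussian element of $C^\beta(\Ocal)$ with $\sup_nE\|V_n\|_{C^1}<\infty$. Its reproducing kernel Hilbert space (RKHS) $\mathcal H_n$ embeds into $H_0^\alpha$, with embedding constant bounded in $n$. The truth $F_0$ lies in $H_0^\alpha$, and there are $F_{0,n}\in\mathcal H_n$ with $\|F_{0,n}\|_{\mathcal H_n}=O(1)$ and $\|F_0-F_{0,n}\|_{(H^1)^*}=O(\epsilon_n)$.

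\subsection{Convergence Rates}

We say that $f_0$ is \textit{recovered at rate} $\xi_n$ if, for some $L>0$,
$$
\Pi_n(\|f-f_0\|_{L^2}>L\xi_n|D_n)=o_P(1)\qquad\text{and}\qquad P_{f_0}(\|\bar f_n-f_0\|_{L^2}>L\xi_n)\to0.
$$
Under Condition (P), with $b=0$ and $\inf s>0$, \cite{G} proves recovery at rate $n^{-\lambda_0}$, where
$$
\lambda_0:=\frac{\alpha+1}{2\alpha+2+d}\cdot\frac{\beta-1}{\beta+1}.
$$
To measure how nearly the true flow comes to rest, define for small $r>0$ the non-decreasing function
$$
\omega(r):=\inf\Big\{\sup_B|\nabla u_0|:\ B\subseteq\Ocal\text{ is an open ball of radius }r\Big\}.
$$
We say that $s$ has \textit{order $m$} if $\sum_{|\gamma|\le m}|\partial^\gamma s|>0$ everywhere on $\overline\Ocal$. Thus $m$ is an upper bound for the order of vanishing, and strictly positive sources have order $0$.

\begin{theorem}\label{Theo:Main}
Let $s$ and $b$ be arbitrary smooth functions, assume Condition (P), and set $\delta:=\min\{1,d/\beta\}$.
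\begin{enumerate}
\item[(i)] For some $L>0$,
$$
\Pi_n\big(\|f\nabla u_f-f_0\nabla u_0\|_{L^1}>Ln^{-\lambda_0/(1+\delta)}\big|D_n\big)=o_P(1).
$$
\item[(ii)] If $\omega(r)>0$ for all $r$, then $f_0$ is recovered at some rate $\xi_n\to0$.
\item[(iii)] If $\omega(r)\gtrsim r^k$ for some $k\ge0$, then $f_0$ is recovered at rate $n^{-\lambda}$ for some $\lambda>0$. If $k\le\beta$, one can take
$$
\lambda=\lambda_0\cdot\frac{\beta}{\beta+(1+\delta)k+d/2}.
$$
If $s$ has order $m$, the hypothesis holds for every $f_0$ with $k=m+1$.
\item[(iv)] If $s$ has order $m\ge0$ and does not change sign, one can take
$$
\lambda=\frac{\alpha+1}{2\alpha+2+d}\cdot\frac{\beta}{\beta+m+2}.
$$
\end{enumerate}
\end{theorem}

The case $m=0$ of (iv) contains the recovery result of \cite{G}, since $\beta/(\beta+2)>(\beta-1)/(\beta+1)$. In that case the underlying stability estimate is of the type proved in \cite{GS}. Statement (i) holds even when $f_0$ is not identifiable.

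The conditions in (ii) and (iii) cannot be weakened. If $\omega(r)=0$ for some $r$, then $\nabla u_0$ vanishes on a ball, and changing $f_0$ inside that ball leaves the law of the data unchanged. If the hypothesis of (iii) fails for every $k$, then by Theorem \ref{Theo:Lower}(iii) no estimator has an algebraic rate uniformly on any neighbourhood of $F_0$.

\subsection{Examples of Sources}

Condition (P) is verified in \cite{G} for Dirichlet--Laplacian series priors and for Mat\'ern priors, so we only illustrate the conditions on the source.

\begin{example}[Sources and sinks]
If $\nabla s\ne0$ wherever $s=0$, then $s$ has order $1$. By Sard's theorem, such sources form an open and dense subset of $C^\infty(\overline\Ocal)$. The explicit exponent in Theorem \ref{Theo:Main}(iii) applies to them with $k=2$. Every non-zero polynomial also has finite order. For fixed $k$ and $\beta=\alpha-d$, the exponent tends to $1/2$ as $\alpha\to\infty$.
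\end{example}

\begin{example}[Localised wells]
Let $s$ have compact support in $\Ocal$, with $\Ocal\setminus\operatorname{supp}s$ connected and $\int s\ne0$. A ball on which $\nabla u_0=0$ is disjoint from $\operatorname{supp}s$. If one existed, unique continuation would make $u_0$ constant on $\Ocal\setminus\operatorname{supp}s$, contradicting $\int_{\partial\Ocal}f_0\partial_\nu u_0=\int s$. Hence Theorem \ref{Theo:Main}(ii) applies for every $f_0$.
\end{example}

\section{Results}\label{Sec:Results}

\subsection{Results with Truncated Gaussian Series Priors}

Fix a compact set $K\subset\Ocal$ with non-empty interior, and $\chi\in C_c^\infty(\Ocal)$ equal to one on $K$. For $R>0$, let
$$
\Fcal_R:=\{F\in H^\alpha(\Ocal):\operatorname{supp}F\subseteq K,\ \|F\|_{H^\alpha}\le R\}.
$$
Let $(e_j,\mu_j)_{j\ge1}$ be the orthonormal eigenpairs of the negative Dirichlet--Laplacian, so that $\mu_j\simeq j^{2/d}$. We take for $\Pi_n$ the law of
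\begin{equation}\label{Eq:Series}
F_\theta:=\chi\sum_{j\le J}\mu_j^{-\alpha/2}\theta_je_j,\qquad\theta\sim N(0,\tau^{-2}I_J),\qquad J:=\lceil n^{d/(2\alpha)}\rceil.
\end{equation}
This is the series prior of \cite{G}, with a slightly later truncation and a weaker scaling $\tau=\tau_n$, specified below. We describe the size of the zero set of $s$ through the condition
\begin{equation}\label{Eq:Sub}
|\{x\in\Ocal:|s(x)|\le t\}|\lesssim t^{\kappa/m},\qquad t>0.
\end{equation}
Every source of order $m$ satisfies \eqref{Eq:Sub} with $\kappa=1$. Indeed, near each of its zeros some directional derivative of order at most $m$ is bounded away from zero, and the one-dimensional sublevel set estimate \cite{CCW99} applies. Larger values of $\kappa$ arise when $|s|$ dominates the $m$-th power of the distance to a submanifold of codimension $\kappa$.

\begin{theorem}\label{Theo:Series}
Let $s$ have order $m\ge1$, and let $b$ be smooth. There is $\alpha_0=\alpha_0(d,m)$ such that, for all integers $\alpha\ge\alpha_0$ and all $R>0$, the prior \eqref{Eq:Series} satisfies
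\begin{equation}\label{Eq:Risk}
E^{\Pi_n}[\|F-F_0\|_{L^2}|D_n]=O_P(n^{-\lambda}),\qquad\text{uniformly in }F_0\in\Fcal_R,
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(i)] The source does not change sign, \eqref{Eq:Sub} holds for an integer $1\le\kappa\le\min\{d,m-1\}$, and
$$
\lambda=\frac{\alpha}{2\alpha+2m+d+4-\kappa},\qquad\tau^2=n^{(d-\kappa)\lambda/\alpha}.
$$
\item[(ii)] The sign of the source is unrestricted, $\tau=1$, and
$$
\lambda=\frac{(\alpha-1)(\alpha-d/2)}{2(\alpha+1)(\alpha+a)},\qquad
a=\begin{cases}m+48(m+1)/(\alpha-4),&d=2,\\ (m+1)\alpha/(\alpha-d),&d\ne2.\end{cases}
$$
\end{enumerate}
\end{theorem}

Since $\Phi$ is Lipschitz, \eqref{Eq:Risk} implies that $\|\bar f_n-f_0\|_{L^2}=O_P(n^{-\lambda})$, and that the posterior mass of $\{\|f-f_0\|_{L^2}>L_nn^{-\lambda}\}$ tends to zero in probability whenever $L_n\to\infty$. For $m\ge2$, the choice $\kappa=1$ is always allowed in (i). In (ii) the prior does not depend on the source, and $\lambda=\alpha/(2\alpha+2a+d+4+O(1/\alpha))$.

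\subsection{Minimax Lower Bounds}

We call $\xi_n$ a \textit{lower bound on} a class $\Fcal$ if, for some $c>0$ and all large $n$,
$$
\inf_{\hat f}\sup_{F\in\Fcal}P_f(\|\hat f-f\|_{L^2}\ge c\xi_n)\ge c,
$$
where the infimum runs over all estimators.

\begin{theorem}\label{Theo:Lower}
Let $\alpha>1+d/2$ be an integer, and let $R>0$.
\begin{enumerate}
\item[(i)] Let $m\ge2$ be even, $\kappa\in\{1,\dots,d\}$ and $b=0$. There is a source $s\ge0$ of order $m$, satisfying \eqref{Eq:Sub}, for which $n^{-\alpha/(2\alpha+2m+d+4-\kappa)}$ is a lower bound on $\Fcal_R$.
\item[(ii)] Let $m$ be odd and $d\ge2$. There are a sign-changing source of order $m$ and a smooth $b$ for which $(n\log^{2d-2}n)^{-\alpha/(2\alpha+2m+d+4)}$ is a lower bound on $\Fcal_R$.
\item[(iii)] Let $s$, $b$ and $F_0\in H^\alpha_0$ be such that $\liminf_{r\to0}r^{-k}\omega(r)<\infty$, where $k\ge0$. Then $n^{-\alpha/(2\alpha+2k+2)}$ is a lower bound, along a subsequence, on every $H^\alpha_0$-ball centred at $F_0$.
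\end{enumerate}
\end{theorem}

By (i), the rate in Theorem \ref{Theo:Series}(i) is optimal up to constants for its class of sources when $m$ is even. This is the relevant parity, since interior zeros of a function of one sign have even order. By (ii), the sign condition in Theorem \ref{Theo:Series}(i) cannot be dropped. The reason is that a source next to a sink can create a bottleneck, where the flow nearly stops and then resumes, and a perturbation of $f$ carried through it is strongly amplified. For $d=2$ and odd $m$, Theorems \ref{Theo:Series}(ii) and \ref{Theo:Lower}(ii) show that the best exponent valid for all sources of order $m$ and all $b$ is
$$
\frac12-\frac{m+3}{2\alpha}+O(\alpha^{-2}),
$$
and that the unscaled series prior attains it to this accuracy. This includes the generic case $m=1$.

\section{Discussion}

Positivity of the source is not needed for Gaussian priors to recover the diffusivity. Algebraic rates depend instead on the finite order of vanishing of $\nabla u_0$, and the optimal exponent reflects the order of the zeros of $s$, their codimension, and whether $s$ changes sign.

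Several questions remain. Theorem \ref{Theo:Series} requires a large $\alpha$, mainly because we compare the posterior with that of the linearised model, and we have not tried to optimise $\alpha_0$. The lower bounds in Theorem \ref{Theo:Lower}(i)--(ii) concern the hardest source in each class, so a particular source may allow a faster rate. For sign-changing sources we have not determined the exponent exactly: a gap of order $\alpha^{-2}$ is left in the plane, and one of order $\alpha^{-1}$ for $d\ge3$. Our planar argument uses the Jordan curve theorem to count the sign changes of $s$ along a gradient trajectory, and we know of no substitute in higher dimensions. Finally, our priors use $\alpha$, and it would be of interest to combine the present estimates with the adaptive methods of \cite{GS}.

\appendix

\section{Analytical Estimates}

\subsection{The Forward Map}

The differences $h=f-f_0$ and $v=u_f-u_0$ satisfy
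\begin{equation}\label{Eq:Diff}
\nabla\cdot(f\nabla v)=-w,\qquad w:=\nabla\cdot(h\nabla u_0),\qquad v\in H^2\cap H_0^1.
\end{equation}
The linearised forward map $H\mapsto\I H$ is defined as the solution $v$ of \eqref{Eq:Diff} with $f=f_0$ and $h=(\Phi'\circ F_0)H$. We write $\|\cdot\|_*$ for the norm dual to $H^2\cap H_0^1$. The next lemma is standard for $b=0$, see \cite{NvdGW20,N23}.

\begin{lemma}\label{Lem:Forward}
For all $F,F_0\in C^1(\overline\Ocal)$, with $H=F-F_0$,
\begin{equation}\label{Eq:F1}
\|u_f\|_{\infty}\lesssim1,\qquad\|u_f-u_0\|_{L^2}\lesssim(1+\|F_0\|_\infty)\|H\|_\infty.
\end{equation}
With constants depending on a bound for $\|F\|_{C^1}$ and $\|F_0\|_{C^1}$,
\begin{gather}
\|u_f-u_0\|_{L^2}\lesssim\|w\|_*\lesssim\|H\|_{(H^1)^*},\label{Eq:F2}\\
\|u_f-u_0\|_{C^1}+\|\I H\|_{C^1}\lesssim\|H\|_{C^1},\qquad\|u_f-u_0-\I H\|_\infty\lesssim\|H\|_{C^1}^2.\label{Eq:F3}
\end{gather}
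\end{lemma}

\begin{proof}
The bounds \eqref{Eq:F1} follow from \cite[Theorem 8.16]{GT} and from the energy inequality for \eqref{Eq:Diff}. For the rest we use the estimate $\|z\|_{W^{2,p}}\lesssim\|\nabla\cdot(f\nabla z)\|_{L^p}$, valid for $2\le p<\infty$ and $z$ vanishing on $\partial\Ocal$ \cite[Chapter 9]{GT}. The case $p=2$ and duality give the first inequality in \eqref{Eq:F2}. Now fix $p>\max\{2,d\}$. As $u_0$ is bounded in $W^{2,p}$, we have $\|\nabla u_0\cdot\nabla z\|_{H^1}\lesssim\|z\|_{H^2}$. Since $\int wz=-\int h\nabla u_0\cdot\nabla z$, and $h$ is $H$ times a function bounded in $C^1$, the second inequality follows. For \eqref{Eq:F3}, apply the $W^{2,p}$-estimate to \eqref{Eq:Diff} and to
$$
\nabla\cdot\big(f_0\nabla(v-\I H)\big)=-\nabla\cdot\big([h-(\Phi'\circ F_0)H]\nabla u_0+h\nabla v\big),
$$
and use $W^{2,p}\subset C^1$.
\end{proof}

In the rest of this appendix, $\beta\ge2$ and $\alpha>\beta+d/2$ are integers, $\delta=\min\{1,d/\beta\}$, and $F_0\in H_0^\alpha$. Constants depend on $F_0$ only through a bound for $\|F_0\|_{H^\alpha}$ and, where it is assumed, the constant in $\omega(r)\gtrsim r^k$.

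Functions in $H^{\alpha-1}$ are multipliers of $H^j$ for $0\le j\le\alpha-1$. Induction in the equation $\Delta u_0=s/f_0-\nabla\log f_0\cdot\nabla u_0$ therefore gives $u_0\in H^{\alpha+1}$, so that $u_0$ has H\"older continuous derivatives of order $\beta+1$. We extend $u_0$, with this regularity, to a function with compact support in an open ball $B_0\supset\overline\Ocal$. We extend $s$ smoothly, $f$ and $f_0$ by one, and $h$ and $v$ by zero.

\subsection{Local Polynomial Approximation}

For a cube $Q$ of side $\ell=\ell_Q\le1$, put $s_Q:=\sup_Q|s|$ and
$$
\|g\|_{j,Q}^2:=\sum_{|\gamma|\le j}\ell^{2|\gamma|}\|\partial^\gamma g\|_{L^2(Q)}^2,\qquad\|v\|_{-j,Q}:=\sup_{\|g\|_{j,Q}\le1}\int_Qvg.
$$
Given an integer $2\le q\le\alpha$, let $P_Q$ be the $L^2(Q)$-projection onto polynomials of degree less than $q$. The Bramble--Hilbert lemma gives
\begin{equation}\label{Eq:BH}
\|g-P_Qg\|_{q,Q}\lesssim\ell^q\|g\|_{H^q(Q)}.
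\end{equation}
For polynomials $P$ of bounded degree and measurable $G\subseteq Q$ with $|G|\gtrsim|Q|$, the Remez inequality \cite{BG73} and equivalence of norms give
\begin{equation}\label{Eq:Remez}
\|P\|_{j,Q}\lesssim\ell^{d/2}\sup_Q|P|\lesssim\|P\|_{L^2(G)}.
\end{equation}

\begin{lemma}\label{Lem:Order}
(i) Let $s$ have order $m$, and let $Q$ be a sufficiently small cube meeting $\overline\Ocal$. Then $s_Q\gtrsim\ell^m$, each dyadic child $Q'$ of $Q$ has $s_{Q'}\gtrsim s_Q$, and $|s|\ge s_Q/2$ on a subcube of side comparable to $\ell$. Moreover, $\omega(r)\gtrsim r^{m+1}$.

(ii) If $\omega(r)\gtrsim r^k$ with $k\le\beta$, then each sufficiently small cube $Q\subset\Ocal$ has a subcube of side comparable to $\ell$ on which $|\nabla u_0|\gtrsim\ell^k$.
\end{lemma}

\begin{proof}
(i) Let $P$ be the Taylor polynomial of $s$ of degree $m$ at a point of $Q\cap\overline\Ocal$. One of its coefficients is bounded away from zero, so $\sup_Q|P|\gtrsim\ell^m$, whereas $\sup_Q|s-P|=O(\ell^{m+1})$. The first three claims now follow from $\sup_{Q'}|P|\gtrsim\sup_Q|P|$ and $\sup_Q|\nabla P|\lesssim\ell^{-1}\sup_Q|P|$. Consequently, each small ball of radius $r$ in $\Ocal$ contains a ball $B$ of comparable radius on which $|s|\gtrsim r^m$. Then
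$$
r^{m+d}\lesssim\Big|\int_Bs\Big|=\Big|\int_{\partial B}f_0\partial_\nu u_0\Big|\lesssim r^{d-1}\sup_B|\nabla u_0|.
$$
(ii) We have $\sup_Q|\nabla u_0|\gtrsim\ell^k$, and the Taylor polynomial of $\nabla u_0$ of degree $\beta$ has error $o(\ell^\beta)$, uniformly in $Q$. Argue as in (i).
\end{proof}

\subsection{Occupation Times of the Gradient Flow}

Let $(\varphi_t)_{t\in\R}$ be the flow of $\nabla u_0$. It preserves $B_0$, and $u_0$ increases along it with derivative $|\nabla u_0|^2$. We use the following theorem of Yomdin \cite[Theorem 1.8]{YC04}. If $P$ is a polynomial and $B$ is a ball of radius $\rho$, then $P(B\cap\{|\nabla P|\le\eta\})$ can be covered by $C(d,\deg P)$ intervals of length $\eta\rho$.

\begin{lemma}\label{Lem:Length}
Let $0<\eta\le1$, and let $B$ be a ball whose radius $\varrho$ is at most that of $B_0$. Then $u_0(B\cap\{|\nabla u_0|\le\eta\})$ is covered by $O(\eta^{-d/\beta})$ intervals of total length $O(\varrho\eta^{1-d/\beta})$. For a ball $B$ of any radius $\varrho$, each trajectory has length $O(\varrho\eta^{-\delta})$ in $B\cap\{|\nabla u_0|\ge\eta\}$.
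\end{lemma}

\begin{proof}
Cover $B$ by $O(\eta^{-d/\beta})$ balls of radius $\rho=\varrho\eta^{1/\beta}$. On each, the Taylor polynomial $P$ of $u_0$ of degree $\beta$ satisfies $|\nabla(u_0-P)|\lesssim\eta$ and $|u_0-P|\lesssim\eta\rho$. Yomdin's theorem gives the first claim.

For the second, large balls can be replaced by $B_0$. The image $u_0(B)$ has length $O(\varrho)$, so the set of values in the first claim has measure $O(\varrho\eta^{1-\delta})$. Along a trajectory, $u_0$ increases at rate $|\nabla u_0|$ per unit length. The length in $B\cap\{\eta/2<|\nabla u_0|\le\eta\}$ is thus $O(\varrho\eta^{-\delta})$, and that in $B\cap\{|\nabla u_0|>1\}$ is $O(\varrho)$. Sum over dyadic levels.
\end{proof}

Call $a\ge0$ \textit{admissible} if for every small $r$ there is a Borel set $E\subseteq\Ocal$ such that
\begin{equation}\label{Eq:Adm}
\sup_x\int_\R1_E(\varphi_tx)\,dt\lesssim r^{-a},\qquad|Q\cap(E\cup\Ocal^c)|\gtrsim|Q|\quad\text{for all cubes $Q$ of side }r.
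\end{equation}
Since $\partial\Ocal$ is smooth, the second property is automatic unless the concentric cube of side $r/3$ lies in $\Ocal$.

\begin{lemma}\label{Lem:Time}
(i) If $\omega(r)\gtrsim r^k$ with $k\le\beta$, then $(1+\delta)k$ is admissible.

(ii) If $d=2$, $s$ has order $m$, and $\beta\ge\max\{4,m+1\}$, then $m+48(m+1)/(\beta-2)$ is admissible.
\end{lemma}

\begin{proof}
For (i), take $E=\Ocal\cap\{|\nabla u_0|\ge cr^k\}$ with $c$ small, and apply Lemmas \ref{Lem:Order}(ii) and \ref{Lem:Length}. We prove (ii) in four steps.

\paragraph{Step I: choice of the set.} Let $\zeta:=f_0^{-1}\nabla\cdot(f_0\nabla u_0)\in C_c^{\beta-1}(B_0)$, which equals $s/f_0$ on $\Ocal$. For small $c$, the set
$$
E_0:=\{x\in\Ocal:|\zeta(x)|\ge cr^m,\ |\nabla u_0(x)|\ge cr^{m+1}\}
$$
has the second property in \eqref{Eq:Adm}, by applying the two parts of Lemma \ref{Lem:Order} in succession. The Jacobian of $\varphi_t$ with respect to the measure $f_0\,dx$ is $\Jcal_t(x)=\exp\int_0^t\zeta(\varphi_{t'}x)\,dt'$. Set $\varepsilon:=r^{4m+4}$, $T:=\varepsilon^{-2}(1+\sup u_0-\inf u_0)$ and
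$$
E:=\{x\in E_0:\Jcal_t(x)\le\varepsilon^{-3}\text{ for all }|t|\le T\}.
$$
We have $\int_{B_0}\Jcal_tf_0=\int_{B_0}f_0$ and $|\partial_t\log\Jcal_t|\lesssim1$. Markov's inequality at integer times gives $|E_0\setminus E|\lesssim T\varepsilon^3=o(r^2)$. Hence $E$ also has the second property in \eqref{Eq:Adm}.

Fix a trajectory $\gamma$, and apply Lemma \ref{Lem:Length} with $B=B_0$ and $\eta=\varepsilon$. While $u_0(\gamma)$ lies in the covering intervals, $\gamma$ spends time $O(\varepsilon^{1/2}r^{-2m-2})=O(1)$ in $E_0$. The remaining times form $O(\varepsilon^{-2/\beta})$ intervals on which $|\nabla u_0(\gamma)|\ge\varepsilon$. Each has length at most $T$. Let $[t_-,t_+]$ be one of them, and note that $\gamma$ is injective on it.

\paragraph{Step II: crossings of a transversal arc.} Let $\Gamma$ be a smooth arc that is transversal to $\nabla u_0$, and along which both coordinates are monotone. We claim that $\gamma|_{[t_-,t_+]}$ meets $\Gamma$ at most $O(\varepsilon^{-2/\beta}\log(1/\varepsilon))$ times. It suffices to treat compact $\Gamma$, for which the hitting times $t_1<t_2<\cdots$ are finite in number.

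Let $L_i$ be the length of $\gamma([t_i,t_{i+1}])$. This piece and the subarc of $\Gamma$ joining its ends form a Jordan curve. By monotonicity of $\Gamma$, the curve lies in the closed disc of radius $L_i$ about $\gamma(t_i)$. As in the proof of the Poincar\'e--Bendixson theorem \cite[Section 7.3]{T12}, the closed region that it bounds is forward or backward invariant. The region thus contains a critical point of $u_0$. Since $|\nabla u_0(\gamma(t_i))|\ge\varepsilon$, it follows that $L_i\gtrsim\varepsilon$.

If the region is forward invariant, the disc contains $\gamma([t_i,t_+])$. By Lemma \ref{Lem:Length}, this remaining part has length at most $\Lambda L_i$, where $\Lambda\simeq\varepsilon^{-2/\beta}$. Passing from $t_i$ to $t_{i+1}$ therefore multiplies the remaining length by at most $1-1/\Lambda$. At each such $t_i$, the remaining length lies between constant multiples of $\varepsilon$ and $\Lambda$. So there are $O(\Lambda\log(1/\varepsilon))$ such indices. Reversing time treats the other indices and proves the claim.

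\paragraph{Step III: sign changes of $\zeta$.} By Jackson's theorem with derivatives \cite{BBL02}, there are a polynomial $P$ and a polynomial vector field $V$, of degrees at most $\mathsf D\simeq\varepsilon^{-4/(\beta-2)}$, such that
$$
\|P-\zeta\|_{C^1(B_0)}+\|V-\nabla u_0\|_{L^\infty(B_0)}\le\varepsilon^4.
$$
The polynomial $U:=V\cdot\nabla P$ satisfies $|U-\nabla u_0\cdot\nabla P|\le y$ on $B_0$, for some $y\simeq\varepsilon^4$. By the area formula,
$$
\int_\R\#\{t\in[t_-,t_+]:P(\gamma(t))=z,\ |U(\gamma(t))|\le y\}\,dz\le2yT\lesssim\varepsilon^2.
$$
Choose a regular value $z\in(0,\varepsilon^2)$ of $P$ at which the integrand is $O(1)$.

Consider the four polynomials $U^2-y^2$, $\partial_1P$, $\partial_2P$, and the quadratic defining $\partial B_0$. For each irreducible factor of $P-z$, remove from the smooth curve $\{P=z\}$ its common zeros with those of the four polynomials that it does not divide. By B\'ezout's theorem, $O(\mathsf D^2)$ points are removed. Every component that meets $B_0$ loses a point, since it either reaches $\partial B_0$ or is an oval with a horizontal tangent. What remains in $B_0$ therefore consists of $O(\mathsf D^2)$ open arcs, on each of which the four polynomials have constant sign, possibly zero.

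Both coordinates are monotone along these arcs, and the arcs on which $|U|>y$ are transversal to $\nabla u_0$. By Step II and the choice of $z$, the equation $P(\gamma(t))=z$ has $O(\mathsf D^2\varepsilon^{-2/\beta}\log(1/\varepsilon))$ solutions in $[t_-,t_+]$. They divide $[t_-,t_+]$ into subintervals, on each of which either $\zeta(\gamma)\ge-2\varepsilon^2$ throughout or $\zeta(\gamma)\le2\varepsilon^2$ throughout.

\paragraph{Step IV: conclusion.} On a subinterval of the first kind, $\zeta(\gamma)\ge cr^m$ whenever $\gamma\in E$. If $t<t'$ are two times in it at which $\gamma\in E$, then
$$
cr^m\int_t^{t'}1_E(\gamma)-2\varepsilon^2T\le\log\Jcal_{t'-t}(\gamma(t))\le3\log(1/\varepsilon).
$$
On a subinterval of the second kind, use $\Jcal_{t-t'}(\gamma(t'))$ instead. Each subinterval thus contributes time $O(r^{-m}\log(1/\varepsilon))$. The total time in $E$ is at most a multiple of
$$
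r^{-m}\,\mathsf D^2\varepsilon^{-4/\beta}\log^2(1/\varepsilon)\lesssim r^{-m}\varepsilon^{-12/(\beta-2)},
$$
as required.
\end{proof}

\subsection{Stability Estimates}

In the next two lemmas, $f\in C^1(\overline\Ocal)$, $h\in H_0^q$, $v$ and $w$ are any functions related by \eqref{Eq:Diff}, and $2\le q\le\alpha$. The lemmas thus apply to both the nonlinear and the linearised problem.

\begin{lemma}\label{Lem:Stab}
For $0<\eta\le1$,
\begin{gather}
\|w\|_{L^2}\lesssim(\|f\|_{C^1}\|v\|_{L^2})^{\frac{q-1}{q+1}}\|h\|_{H^q}^{\frac2{q+1}},\label{Eq:w}\\
\int|h||\nabla u_0|^2\lesssim\|w\|_{L^1},\qquad\int_{\{|\nabla u_0|\ge\eta\}}|h||\nabla u_0|\lesssim\eta^{-\delta}\|w\|_{L^1}.\label{Eq:Weighted}
\end{gather}
If $a$ is admissible and $r$ is small, there are finitely many $\Psi_j\in L^2(\Ocal)$, independent of $h$, with
\begin{equation}\label{Eq:HS}
\|h\|_{L^2}^2\lesssim\sum_j\langle w,\Psi_j\rangle^2+\sum_Q\|h-P_Qh\|_{0,Q}^2,\qquad\sum_j\|\Psi_j\|_{L^2}^2\lesssim r^{-2a-d},
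\end{equation}
where $Q$ runs over the cubes meeting $\Ocal$ in a grid of side $r$. In particular,
\begin{equation}\label{Eq:Stab}
\|h\|_{L^2}\lesssim r^{-a-d/2}\|w\|_{L^2}+r^q\|h\|_{H^q}.
\end{equation}
\end{lemma}

\begin{proof}
Integration by parts gives $\sum_j\mu_j^{-2}\langle w,e_j\rangle^2\simeq\|w\|_*^2\lesssim\|f\|_{C^1}^2\|v\|_{L^2}^2$. As $\nabla u_0\in H^\alpha$, we also have $w\in H_0^{q-1}$ and $\sum_j\mu_j^{q-1}\langle w,e_j\rangle^2\lesssim\|h\|_{H^q}^2$. H\"older's inequality yields \eqref{Eq:w}.

Let $\phi$ be a bounded Borel function with $\sup_x\int_\R|\phi(\varphi_tx)|\,dt<\infty$. For $h\in C_c^\infty(\Ocal)$, Liouville's formula gives
$$
\partial_t[(h\circ\varphi_t)\det D\varphi_t]=(w\circ\varphi_t)\det D\varphi_t.
$$
Multiplying by $\phi$, integrating and changing variables, we get
$$
\int h\phi=\int h\,(\phi\circ\varphi_{-T})-\int w\int_0^T\phi\circ\varphi_{-t}\,dt.
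$$
The first term on the right is integrable over $T\in(0,\infty)$, so it tends to zero along some sequence $T\to\infty$. Hence
\begin{equation}\label{Eq:Rep}
\int h\phi=\int w\,\Psi[\phi],\qquad\Psi[\phi]:=-\int_0^\infty\phi\circ\varphi_{-t}\,dt,
\end{equation}
and this extends to $h\in H_0^1$ by density. For $\phi=\operatorname{sgn}(h)|\nabla u_0|^2$, we have $|\Psi[\phi]|\le\sup u_0-\inf u_0$. For $\phi=\operatorname{sgn}(h)|\nabla u_0|1_{\{|\nabla u_0|\ge\eta\}}$, Lemma \ref{Lem:Length} gives $|\Psi[\phi]|\lesssim\eta^{-\delta}$. This proves \eqref{Eq:Weighted}.

Now take $E$ as in \eqref{Eq:Adm}, and let $G_Q:=Q\cap(E\cup\Ocal^c)$. Let $(\phi_{Q,i})_i$ be an $L^2(G_Q)$-orthonormal basis of the polynomials of degree less than $q$. By \eqref{Eq:Remez}, $|\phi_{Q,i}|\lesssim r^{-d/2}$ on $Q$, and
$$
\|P_Qh\|_{0,Q}^2\lesssim\sum_i\Big(\int_{G_Q}\phi_{Q,i}P_Qh\Big)^2\lesssim\sum_i\Big(\int_{Q\cap E}\phi_{Q,i}h\Big)^2+\|h-P_Qh\|_{0,Q}^2.
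$$
Here we used Bessel's inequality and $h=0$ on $\Ocal^c$. By \eqref{Eq:Rep}, the last integrals equal $\langle w,\Psi_{Q,i}\rangle$ with $\Psi_{Q,i}:=\Psi[\phi_{Q,i}1_{Q\cap E}]$. Taking the grid cubes half-open, hence disjoint, \eqref{Eq:Adm} gives $\sum_{Q,i}|\Psi_{Q,i}|\lesssim r^{-a-d/2}$ pointwise. Squaring and integrating over $\Ocal$ proves \eqref{Eq:HS}. Then \eqref{Eq:Stab} follows from the Cauchy--Schwarz inequality and \eqref{Eq:BH}.
\end{proof}

\begin{lemma}\label{Lem:Energy}
Let $s$ have order $m$ and not change sign. Let $g:=h/f_0$, $0\le p\le q-2$ and $f\in C^{p+1}$. Consider finitely many sufficiently small cubes, with disjoint interiors, that meet $\overline\Ocal$ and cover $\operatorname{supp}g$. If $p>0$, assume that they lie in $\Ocal$. For any numbers $0<t_Q\le s_Q$,
\begin{equation}\label{Eq:Energy}
\sum_Qt_Q\|g\|_{0,Q}^2\lesssim\sum_Q\Big(\frac{\|f\|_{C^{p+1}}^2\|v\|_{-p,Q}^2}{\ell_Q^4t_Q}+t_Q\|g-P_Qg\|_{p+2,Q}^2\Big).
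\end{equation}
In particular, for small $r$,
\begin{equation}\label{Eq:Stab2}
\|h\|_{L^2}\lesssim r^{-m-2}\|f\|_{C^1}\|v\|_{L^2}+r^q\|h\|_{H^q}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Sigma:=\sum_Qt_Q\|g\|_{p+2,Q}^2$. Apply \eqref{Eq:Remez} to $P_Qg$ on the subcube where $|s|\ge s_Q/2$. This gives
$$
\Sigma\lesssim\int|s|g^2+\sum_Qt_Q\|g-P_Qg\|_{p+2,Q}^2.
$$
Since $\nabla\cdot(f_0\nabla u_0)=s$, integration by parts yields $\frac12\int sg^2=\int gw=-\int v\,\nabla\cdot(f\nabla g)$. As $s$ has one sign on $\Ocal$,
$$
\int|s|g^2\lesssim\|f\|_{C^{p+1}}\sum_Q\ell_Q^{-2}\|v\|_{-p,Q}\|g\|_{p+2,Q}\le\|f\|_{C^{p+1}}\Big(\sum_Q\frac{\|v\|_{-p,Q}^2}{\ell_Q^4t_Q}\Big)^{1/2}\Sigma^{1/2}.
$$
Young's inequality gives \eqref{Eq:Energy}. For \eqref{Eq:Stab2}, take a grid of side $r$, $p=0$ and $t_Q=cr^m$, and use \eqref{Eq:BH}.
\end{proof}

\section{Proof of Theorem \ref{Theo:Main}}\label{App:Main}

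\paragraph{Step I: contraction in prediction risk.} Let $d_G(F,F'):=\|u_{\Phi\circ F}-u_{\Phi\circ F'}\|_{L^2}$. We use the general contraction theorem for uniformly bounded regression functions, see \cite[Theorem 13 and Lemmas 22--23]{GN20} or \cite[Section 1.3]{N23}. Let $\rho_n\to0$ with $n\rho_n^2\to\infty$. Suppose that for some $c_1$, and for every $c_2$ with suitable sets $\Wcal_n$,
\begin{equation}\label{Eq:GGV}
\begin{gathered}
\Pi_n(d_G(F,F_0)\le c_1\rho_n)\ge e^{-c_1n\rho_n^2},\qquad\Pi_n(\Wcal_n^c)\le e^{-c_2n\rho_n^2},\\
\log\mathcal N(\rho_n;\Wcal_n,d_G)\lesssim n\rho_n^2,
\end{gathered}
\end{equation}
where $\mathcal N$ is the covering number. Then, for any $c_3$, one can choose $c_2$ and $L$ so that
$$
\Acal_n:=\{F\in\Wcal_n:d_G(F,F_0)\le L\rho_n\}
$$
satisfies $\Pi_n(\Acal_n^c|D_n)=O_P(e^{-c_3n\rho_n^2})$. Moreover, $\int e^{l_n(F)-l_n(F_0)}d\Pi_n(F)\ge e^{-c_4n\rho_n^2}$ with probability tending to one, where $c_4$ does not depend on $c_3$. These bounds involve $F_0$ only through $c_1$.

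If also $\sup_nE^{\Pi_n}\|F\|_{L^2}^2<\infty$, then Fubini's theorem gives $E^{\Pi_n}[\|F\|_{L^2}^2|D_n]=O_P(e^{c_4n\rho_n^2})$. With $c_3=c_4+2$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{Eq:Tail}
E^{\Pi_n}[(1+\|F\|_{L^2})1_{\Acal_n^c}|D_n]=O_P(e^{-n\rho_n^2}).
\end{equation}

Under Condition (P), the bounds \eqref{Eq:GGV} are proved in \cite[Appendix B, Step I]{G}, with $\rho_n=\epsilon_n$ and $\Wcal_n$ bounded in $C^\beta$. That proof uses the forward map only through its boundedness and its local Lipschitz property from $(H^1)^*$ to $L^2$. Lemma \ref{Lem:Forward} provides both for all $s$ and $b$. The Gaussian estimates in that proof are uniform in $n$ by Anderson's inequality, because the covariance of $V_n$ is dominated by a fixed multiple of that of the Gaussian measure with RKHS $H_0^\alpha$. This measure is carried by $C^\beta\cap H_0^\beta$, and hence so is $\Pi_n$.

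\paragraph{Step II: recovery of the flux and the diffusivity.} On $\Acal_n$, the function $h=f-f_0$ is bounded in $C^\beta\cap H_0^\beta$, and $\|F-F_0\|_{L^2}\simeq\|h\|_{L^2}$. By \eqref{Eq:Tail} and Jensen's inequality, it suffices to prove each rate uniformly on $\Acal_n$. There, \eqref{Eq:w} with $q=\beta$ gives $\|w\|_{L^2}\lesssim n^{-\lambda_0}$.

For (i), write $f\nabla u_f-f_0\nabla u_0=f\nabla v+h\nabla u_0$. The energy inequality gives $\|\nabla v\|_{L^2}\lesssim\|w\|_{L^2}$. By \eqref{Eq:Weighted}, $\|h\nabla u_0\|_{L^1}\lesssim\eta+\eta^{-\delta}n^{-\lambda_0}$. Take $\eta=n^{-\lambda_0/(1+\delta)}$.

For (ii), let $M$ bound the Lipschitz constant of $h$ on $\R^d$, and write $\|h\|_\infty=|h(x_0)|=4Mr$, where we may assume $r>0$. On the ball of radius $2r$ about $x_0$ we have $|h|\ge2Mr$, so this ball lies in $\Ocal$. It contains a ball of radius comparable to $\min\{r,\omega(r)\}$ on which $|\nabla u_0|\ge\omega(r)/2$. Thus \eqref{Eq:Weighted} gives
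$$
r\,\omega(r)^2\min\{r,\omega(r)\}^d\lesssim n^{-\lambda_0}.
$$
The left side is positive and increasing in $r$. This proves (ii) and the first claim of (iii).

The explicit exponent in (iii) follows from \eqref{Eq:Stab}, with $q=\beta$ and $a=(1+\delta)k$, on optimising over $r$. The last claim of (iii) is part of Lemma \ref{Lem:Order}. For (iv), use \eqref{Eq:Stab2} with $q=\beta$ and $r=\epsilon_n^{1/(\beta+m+2)}$. \qed

\section{Proof of Theorem \ref{Theo:Series}}

Take $\beta=\alpha-d$ and $q=\alpha$. For large $\alpha$, Lemmas \ref{Lem:Order} and \ref{Lem:Time} show that the number $a$ in Theorem \ref{Theo:Series}(ii) is admissible, and $a\le2m+2$. This holds in both cases of the theorem. Put $N:=n^{1/(2\alpha)}$, so that $J\simeq N^d$ and $1\le\tau^2\le J$.

In expressions such as $N^{O(1)-\alpha}$, the term $O(1)$ is bounded in terms of $d$ and $m$ only. Multiplicative constants may depend on $\alpha$, and all bounds are uniform over $\Fcal_R$. Note that $n^{-\lambda}=N^{O(1)-\alpha}$.

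\paragraph{Step I: localisation.} Let $\theta_{0,j}:=\mu_j^{\alpha/2}\langle F_0,e_j\rangle$ for $j\le J$. Then $|\theta_0|\lesssim1$, and $\|F_\theta\|_{H^\alpha}\lesssim|\theta|$ for all $\theta$. Since $F_0-F_{\theta_0}=\chi\sum_{j>J}\langle F_0,e_j\rangle e_j$,
$$
\|F_0-F_{\theta_0}\|_{L^2}\lesssim N^{-\alpha}=n^{-1/2},\qquad\|F_0-F_{\theta_0}\|_{(H^1)^*}\lesssim N^{-\alpha-1}.
$$
The Kullback--Leibler divergence between the laws of $D_n$ under $F$ and $F'$ is $nd_G(F,F')^2/(2\sigma^2|\Ocal|)$. By \eqref{Eq:F2}, the laws under $F_0$ and $F_{\theta_0}$ have total variation distance $o(1)$. We may therefore assume from now on that $F_0=F_{\theta_0}$.

We check \eqref{Eq:GGV} with $\rho_n^2=J\log n/n$ and $\Wcal_n=\{F_\theta:|\theta|\le M\}$, where $M^2=CJ\log n$ and $C$ is large. On the ball $|\theta-\theta_0|\le\rho_n$, the prior density is at least $e^{-O(J)}$, and the ball has volume at least $e^{-O(J\log n)}$. Next, $\Pi_n(|\theta|>M)\le2^{J/2}e^{-M^2/4}$. Finally, by \eqref{Eq:F1}, the forward map is $O(M)$-Lipschitz on $\{|\theta|\le M\}$, which gives the entropy bound. As $E^{\Pi_n}\|F\|_{L^2}^2\lesssim\sum_j\mu_j^{-\alpha}<\infty$, we obtain \eqref{Eq:Tail}.

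On $\Acal_n$ we have $\|v\|_{L^2}\lesssim MN^{-\alpha}$ and $\|f\|_{C^1}\lesssim M$. The chain rule in Sobolev spaces \cite[Lemma 29]{NvdGW20} gives $\|h\|_{H^\alpha}\lesssim M^\alpha$. So \eqref{Eq:w} yields $\|w\|_{L^2}\lesssim M^4N^{2-\alpha}$. We now use \eqref{Eq:Stab} and the scaled Sobolev inequality
\begin{equation}\label{Eq:Sob}
\|h\|_{C^1}\lesssim r^{-1-d/2}(\|h\|_{L^2}+r^\alpha\|h\|_{H^\alpha}),\qquad0<r\le1,
\end{equation}
both with $r=1/(MN)$. Since $M\lesssim N^d$, they give $\|h\|_{C^1}\lesssim N^{O(1)-\alpha}$. For large $\alpha$ this tends to zero, and then the same bound holds for $F-F_0$. Hence, for a sufficiently large $c_*=c_*(d,m)$ and all large $n$, every element of $\Acal_n$ is of the form $F_\theta$ with $\theta$ in
$$
\Bcal_n:=\{\theta:|\theta|\le M,\ \|F_\theta-F_0\|_{C^1}\le\eta_n\},\qquad\eta_n:=N^{c_*-\alpha}.
$$
The map $\theta\mapsto F_\theta$ is injective, because the $e_j$ are analytic in $\Ocal$, so we identify $\theta$ with $F_\theta$.

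\paragraph{Step II: comparison with the linearised posterior.} Define $\tilde l_n(\theta)$ by replacing $u_{\Phi\circ F_\theta}$ in $l_n$ with $u_0+\I F_{\theta-\theta_0}$. Let $R_\theta$ be the difference of these two functions. By \eqref{Eq:F3}, $\|R_\theta\|_\infty\lesssim\eta_n^2$ on $\Bcal_n$, and $\theta\mapsto R_\theta$ is Lipschitz there in the supremum norm. Expanding the squares,
$$
\sup_{\Bcal_n}|l_n-\tilde l_n|\lesssim n\eta_n^3+\sup_{\theta\in\Bcal_n}\Big|\sum_{i=1}^nW_iR_\theta(X_i)\Big|.
$$
The set $\Bcal_n$ has an $n^{-2}$-net with $e^{O(J\log n)}$ points. By the Gaussian maximal inequality, the last term is $O_P(\eta_n^2\sqrt{nJ\log n}+n^{-1})$. Altogether the bound is $O_P(N^{O(1)-\alpha})$, which is $o_P(1)$ for large $\alpha$. Writing $d\tilde\Pi\propto e^{\tilde l_n}d\Pi_n$, we conclude that
\begin{equation}\label{Eq:Compare}
E^{\Pi_n}[\|F-F_0\|_{L^2}1_{\Bcal_n}|D_n]\le e^{o_P(1)}\,\frac{E^{\tilde\Pi}\|F_{\theta-\theta_0}\|_{L^2}}{\tilde\Pi(\Bcal_n)}.
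\end{equation}

\paragraph{Step III: structure of the linearised posterior.} Define $z(x)\in\R^J$ by $z(x)\cdot\theta=\I F_\theta(x)/\sigma$, and set
$$
\hat S:=\tau^2I_J+\sum_{i=1}^nz(X_i)z(X_i)^\top,\qquad S:=E\hat S,\qquad|\theta|_S^2:=\theta^\top S\theta\simeq\tau^2|\theta|^2+n\|\I F_\theta\|_{L^2}^2.
$$
The inequality $\|v\|_\infty\lesssim\|v\|_{L^2}^{2/(d+2)}\|v\|_{C^1}^{d/(d+2)}$ and \eqref{Eq:F3} give $|S^{-1/2}z(x)|^2\lesssim n^{-2/(d+2)}$. Also, $nE|S^{-1/2}z(X_1)|^2\le J$. So, in the Hilbert--Schmidt norm and for large $\alpha$,
$$
E\|S^{-1/2}\hat SS^{-1/2}-I_J\|_{HS}^2\le nE|S^{-1/2}z(X_1)|^4\lesssim Jn^{-2/(d+2)}\to0.
$$
Thus $\hat S\ge S/2$ with probability tending to one. We condition on a design for which this holds.

The measure $\tilde\Pi$ is Gaussian, with covariance $\hat S^{-1}$ and mean $\theta_0+\hat S^{-1}(\sum_iW_iz(X_i)-\tau^2\theta_0)$. Under the joint law of the noise and of $\theta\sim\tilde\Pi$, we therefore have
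$$
\theta-\theta_0=\theta_*+\xi,\qquad\theta_*:=-\tau^2\hat S^{-1}\theta_0,\qquad E\xi\xi^\top\le2\hat S^{-1}\le4S^{-1}.
$$
The bias satisfies $|\theta_*|_S^2\le2\tau^4\theta_0^\top\hat S^{-1}\theta_0\lesssim\tau^2$. Write $h_\theta:=(\Phi'\circ F_0)F_\theta$, $v_\theta:=\I F_\theta$ and $w_\theta:=\nabla\cdot(h_\theta\nabla u_0)$. Then $|h_\theta|\simeq|F_\theta|$ pointwise, $\|h_\theta\|_{H^\alpha}\lesssim|\theta|$, and
\begin{equation}\label{Eq:Bias}
\|h_{\theta_*}\|_{H^\alpha}\lesssim|\theta_*|\lesssim1,\qquad\|v_{\theta_*}\|_{L^2}\lesssim\tau/\sqrt n.
\end{equation}

If $A$ is a linear map into a Hilbert space with $\|A\theta\|\le\varsigma|\theta|_S$, and $B$ is a Hilbert--Schmidt operator on that space, then
\begin{equation}\label{Eq:Trace}
E\|BA\xi\|^2\le4\|BAS^{-1/2}\|_{HS}^2\le4\varsigma^2\|B\|_{HS}^2.
\end{equation}
Let $p:=\lfloor d/2\rfloor+1$. For large $\alpha$, the embeddings $H^p(Q)\subset L^2(Q)$ and $H^\alpha(Q)\subset H^{p+2}(Q)$ are Hilbert--Schmidt. For the scaled norms, their Hilbert--Schmidt norms do not depend on $Q$. Hence \eqref{Eq:Trace} and \eqref{Eq:BH} give, for $g=h_\xi$ and for $g=h_\xi/f_0$,
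\begin{equation}\label{Eq:Local}
E\|v_\xi\|_{-p,Q}^2\lesssim1/n,\qquad E\|g-P_Qg\|_{p+2,Q}^2\lesssim\ell_Q^{2\alpha}/\tau^2.
\end{equation}
In the next two steps we prove that
\begin{equation}\label{Eq:Goal}
\|h_{\theta_*}\|_{L^2}^2+E\|h_\xi\|_{L^2}^2\lesssim n^{-2\lambda}.
\end{equation}

\paragraph{Step IV: sources of one sign.} Let $r:=n^{-\lambda/\alpha}$. Then $\tau^2=r^{\kappa-d}$ and $\tau/\sqrt n=r^{\alpha+m+2}$. By \eqref{Eq:Stab2} and \eqref{Eq:Bias}, $\|h_{\theta_*}\|_{L^2}\lesssim r^\alpha$.

For the random part, we adapt the cubes to the size of $s$. Fix a small dyadic $\ell_0$. Among the dyadic cubes of side at most $\ell_0$ that meet $\operatorname{supp}\chi$, select those that are maximal subject to
$$
s_Q\ell_Q^{\alpha+2}\le r^{\alpha+m+2}.
$$
All sufficiently small cubes satisfy this inequality. For large $n$, none of side $\ell_0$ does. The selected cubes therefore form a finite cover of $\operatorname{supp}\chi$ inside $\Ocal$, and their parents violate the inequality. By Lemma \ref{Lem:Order},
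$$
s_Q\simeq r^m(r/\ell_Q)^{\alpha+2},\qquad\ell_Q\lesssim r,\qquad s_Q\gtrsim r^m.
$$
By \eqref{Eq:Sub}, the number of selected cubes of side $\ell$ is at most a multiple of
$$
\ell^{-d}\big[r^m(r/\ell)^{\alpha+2}\big]^{\kappa/m}=\tau^2(r/\ell)^{d+(\alpha+2)\kappa/m}.
$$
Apply \eqref{Eq:Energy} with $f=f_0$ and $t_Q=s_Q$, and take expectations using \eqref{Eq:Local}. A cube of side $\ell$ contributes at most a multiple of
$$
\frac1{n\ell^4s_Q}+\frac{s_Q\ell^{2\alpha}}{\tau^2}\simeq\frac{r^{2\alpha+m}}{\tau^2}\Big(\frac\ell r\Big)^{\alpha-2}.
$$
Summing over the cubes,
$$
r^mE\|h_\xi\|_{L^2}^2\lesssim r^{2\alpha+m}\sum_{\ell\lesssim r,\ \ell\text{ dyadic}}(\ell/r)^{(\alpha+2)(1-\kappa/m)-d-4}.
$$
Since $\kappa\le m-1$, the exponent is positive for $\alpha\ge m(d+4)$, and the sum is bounded. This proves \eqref{Eq:Goal} in case (i).

\paragraph{Step V: sources of arbitrary sign.} Now $\tau=1$, and \eqref{Eq:w} gives
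$$
\|w_\theta\|_{L^2}\lesssim\varsigma|\theta|_S,\qquad\varsigma:=n^{-(\alpha-1)/(2\alpha+2)}.
$$
The operator $w\mapsto(\langle w,\Psi_j\rangle)_j$ in \eqref{Eq:HS} has squared Hilbert--Schmidt norm $O(r^{-2a-d})$. By \eqref{Eq:HS}, \eqref{Eq:Trace} and \eqref{Eq:Local},
$$
E\|h_\xi\|_{L^2}^2\lesssim r^{-2a-d}\varsigma^2+r^{2\alpha-d}.
$$
By \eqref{Eq:Stab} and \eqref{Eq:Bias}, the same bound holds for $\|h_{\theta_*}\|_{L^2}^2$. The choice $r=\varsigma^{1/(\alpha+a)}$ proves \eqref{Eq:Goal} in case (ii).

\paragraph{Step VI: conclusion.} By \eqref{Eq:Goal}, the numerator in \eqref{Eq:Compare} is $O_P(n^{-\lambda})$. Further, $E|\theta|^2\lesssim J=o(M^2)$, and \eqref{Eq:Sob} with $r=1/N$ gives $E\|F_{\theta-\theta_0}\|_{C^1}\lesssim N^{O(1)-\alpha}$. The exponent here does not involve $c_*$, so the bound is $o(\eta_n)$ if $c_*$ was chosen large enough. Thus $\tilde\Pi(\Bcal_n)\to1$ in probability, and \eqref{Eq:Risk} follows from \eqref{Eq:Compare} and \eqref{Eq:Tail}. Each of the finitely many conditions imposed on $\alpha$ depends only on $d$ and $m$. \qed

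\section{Proof of Theorem \ref{Theo:Lower}}

\paragraph{Step I: reduction to testing.} Suppose that $h_1,\dots,h_I\in C_c^\infty(\Ocal)$ have disjoint supports and that, for some $r,\vartheta>0$ and all $\iota\in\{0,1\}^I$,
\begin{equation}\label{Eq:Family}
\begin{gathered}
\|h_i\|_{L^2}\simeq1,\qquad\|h_i\|_{H^\alpha}\lesssim r^{-\alpha},\\
\Big\|\sum_i\iota_i\nabla\cdot(h_i\nabla u_0)\Big\|_*\lesssim\vartheta\sqrt I,\qquad nr^{2\alpha}\vartheta^2\lesssim I.
\end{gathered}
\end{equation}
Set $f_\iota:=f_0+cr^\alpha I^{-1/2}\sum_i\iota_ih_i$, with $c$ small. Then $\Phi^{-1}\circ f_\iota-F_0$ has $H^\alpha$-norm $O(c)$ and is supported in the union of the supports of the $h_i$. By \eqref{Eq:F2}, the Kullback--Leibler divergence of $P_{f_\iota}$ from $P_{f_0}$ is $O(c^2I)$.

If $I\ge8$, the Varshamov--Gilbert bound provides at least $2^{I/8}$ of the $f_\iota$ that are separated from each other and from $f_0$ by a multiple of $cr^\alpha$ in $L^2$. Then \cite[Theorem 2.5]{T09} gives the lower bound $r^\alpha$. If $I<8$, the two-point bound \cite[Theorem 2.2]{T09} gives the same conclusion. It remains to construct families satisfying \eqref{Eq:Family}.

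\paragraph{Step II: perturbations near stagnation points.} Let $B_1,\dots,B_I\subset\Ocal$ be disjoint balls of radius $r$ on which $|\nabla u_0|\lesssim r^k$. Fix a $(d+1)$-dimensional space of test functions on the unit ball, and transplant it to each $B_i$. There we can choose $h_i$ with $\|h_i\|_{L^2}=1$ and $\int h_i\nabla u_0=0$. Equivalence of norms gives $\|h_i\|_{H^\alpha}\lesssim r^{-\alpha}$. Subtracting from $\nabla z$ its mean over $B_i$ and using Poincar\'e's inequality,
$$
\Big|\int h_i\nabla u_0\cdot\nabla z\Big|\lesssim r^{k+1}\|z\|_{H^2(B_i)}.
$$
So the first three conditions in \eqref{Eq:Family} hold with $\vartheta=r^{k+1}$. To prove (iii), take $I=1$ and $n=\lfloor r^{-2\alpha-2k-2}\rfloor$, along a sequence $r\to0$ with $\omega(r)\lesssim r^k$.

For (i) and (ii), take $f_0\equiv1$ and place the origin in the interior of $K$. For (i), let $y=(x_1,\dots,x_\kappa)$. Let $U$ solve $\Delta U=1$ with zero boundary values, and put $c_0:=-U(0)/2>0$. Let $V:=\varepsilon|y|^{m+2}-c_0$, with $\varepsilon>0$ so small that $V\le-c_0/2$ on $\overline\Ocal$. Take a smooth convex function $\Theta$ with $\Theta(t)=\max\{t,0\}$ for $|t|\ge c_0/4$, and define
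$$
u_0:=V+\Theta(U-V),\qquad s:=\Delta u_0=(1-\Theta')\Delta V+\Theta'+\Theta''|\nabla(U-V)|^2.
$$
Then $u_0=V$ near the origin, and $u_0=U$ near $\partial\Ocal$, so $b=0$. Since $0\le\Theta'\le1$, we have $s\ge\min\{\Delta V,1\}\gtrsim|y|^m$. Hence $s$ has order $m$ and satisfies \eqref{Eq:Sub}.

Near the origin there are $I\simeq r^{\kappa-d}$ disjoint balls of radius $r$ centred on $\{y=0\}$, and $|\nabla u_0|\lesssim r^{m+1}$ on them. The last condition in \eqref{Eq:Family} holds for $r=n^{-1/(2\alpha+2m+d+4-\kappa)}$. This proves (i).

\paragraph{Step III: perturbations through a bottleneck.} Write $x=(x_1,x')$. For $j\ge j_0$, choose cubes $C_j\subset\R^{d-1}$ of side $j^{-2}$, whose doubles are disjoint and lie within distance $O(1/j_0)$ of the origin. Let $\chi_j$ be a rescaled copy of a fixed cut-off function, equal to one on $C_j$ and supported in its double. Then $A:=\sum_{j\ge j_0}2^{-j(m+1)}\chi_j$ is smooth, and $|\Delta A|\le1$ if $j_0$ is large. Set
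$$
u_0:=\frac{x_1^{m+2}}{m+2}+x_1A(x'),\qquad s:=\Delta u_0=(m+1)x_1^m+x_1\Delta A(x'),\qquad b:=u_0|_{\partial\Ocal}.
$$
As $m$ is odd, $s$ changes sign. As $\partial_1^ms>0$, it has order $m$.

Let $r=2^{-j}$. On $\R\times C_j$, we have $\nabla u_0=(x_1^{m+1}+r^{m+1},0,\dots,0)$. Fix a non-zero test function $\phi$ on $\R^{d-1}$. For large $j$, there are $I\simeq(j^2r)^{1-d}$ translates $\phi_i$ of $\phi(\cdot/r)$ with disjoint supports in $C_j$. Let $\psi$ be a fixed test function on $\R$ that equals one near zero, and define
$$
h_i(x):=r^{m+3-d/2}\,\frac{\psi(x_1)\,\partial_2^2\phi_i(x')}{x_1^{m+1}+r^{m+1}}.
$$
These functions are supported in $K$ if $j_0$ is large and the support of $\psi$ is small. Since $m+1$ is even, $(1+t^{m+1})^{-1}$ and all its derivatives are square integrable. Scaling therefore gives $\|h_i\|_{L^2}\simeq1$ and $\|h_i\|_{H^\alpha}\lesssim r^{-\alpha}$.

The denominator cancels in $h_i\nabla u_0$, so that
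$$
\nabla\cdot(h_i\nabla u_0)=r^{m+3-d/2}\,\partial_2^2\big[\psi'(x_1)\phi_i(x')\big].
$$
The functions in brackets have disjoint supports and $L^2$-norms of order $r^{(d-1)/2}$. Two integrations by parts give the third condition in \eqref{Eq:Family}, with $\vartheta=r^{m+5/2}$. The last condition becomes $nj^{2d-2}r^{2\alpha+2m+d+4}\lesssim1$. For every large $n$, it holds for some dyadic $r\simeq(n\log^{2d-2}n)^{-1/(2\alpha+2m+d+4)}$. This proves (ii). \qed

\begin{thebibliography}{99}\small

\bibitem{S10} Stuart, A.M. Inverse problems: A Bayesian perspective. \emph{Acta Numer.} \textbf{2010}, \emph{19}, 451--559.

\bibitem{N23} Nickl, R. \emph{Bayesian Non-Linear Statistical Inverse Problems}; EMS Press, 2023.

\bibitem{GN20} Giordano, M.; Nickl, R. Consistency of Bayesian inference with Gaussian process priors in an elliptic inverse problem. \emph{Inverse Probl.} \textbf{2020}, \emph{36}, 085001.

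\bibitem{G} Giordano, M. Bayesian nonparametric inference in elliptic PDEs: Convergence rates and implementation. arXiv:2311.18322.

\bibitem{NvdGW20} Nickl, R.; van de Geer, S.; Wang, S. Convergence rates for penalized least squares estimators in PDE constrained regression problems. \emph{SIAM/ASA J. Uncertain. Quantif.} \textbf{2020}, \emph{8}, 374--413.

\bibitem{GS} Giordano, M.; Szab\'o, B. On adaptive posterior contraction rates in Bayesian nonlinear statistical inverse problems. arXiv:2612.42746.

\bibitem{RW} Rei\ss{} and Wang, 2026. Cited as described in the introductions of \cite{GS} and \cite{LCH}.

\bibitem{LCH} Liu, Y.; Chang, X.; Hu, Q. Minimax estimation of linear functionals in the Darcy inverse problem. arXiv:2611.01290.

\bibitem{R81} Richter, G.R. An inverse problem for the steady state diffusion equation. \emph{SIAM J. Appl. Math.} \textbf{1981}, \emph{41}, 210--221.

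\bibitem{CG87} Chicone, C.; Gerlach, J. A note on the identifiability of distributed parameters in elliptic equations. \emph{SIAM J. Math. Anal.} \textbf{1987}, \emph{18}, 1378--1384.

\bibitem{BN19} Bachmayr, M.; Nguyen, V.K. Identifiability of diffusion coefficients for source terms of non-uniform sign. arXiv:1809.05178.

\bibitem{A86} Alessandrini, G. An identification problem for an elliptic equation in two variables. \emph{Ann. Mat. Pura Appl.} \textbf{1986}, \emph{145}, 265--296.

\bibitem{ADFV17} Alessandrini, G.; Di Cristo, M.; Francini, E.; Vessella, S. Stability for quantitative photoacoustic tomography with well chosen illuminations. arXiv:1505.03657.

\bibitem{BCDPW17} Bonito, A.; Cohen, A.; DeVore, R.; Petrova, G.; Welper, G. Diffusion coefficients estimation for elliptic partial differential equations. \emph{SIAM J. Math. Anal.} \textbf{2017}, \emph{49}, 1570--1592.

\bibitem{YC04} Yomdin, Y.; Comte, G. \emph{Tame Geometry with Application in Smooth Analysis}; Lecture Notes in Mathematics 1834; Springer, 2004.

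\bibitem{DK21} D'Acunto, D.; Kurdyka, K. Bounding the length of gradient trajectories. \emph{Ann. Polon. Math.} \textbf{2021}, \emph{127}, 13--50.

\bibitem{K91} Khovanskii, A.G. \emph{Fewnomials}; American Mathematical Society, 1991.

\bibitem{CCW99} Carbery, A.; Christ, M.; Wright, J. Multidimensional van der Corput and sublevel set estimates. \emph{J. Amer. Math. Soc.} \textbf{1999}, \emph{12}, 981--1015.

\bibitem{GT} Gilbarg, D.; Trudinger, N.S. \emph{Elliptic Partial Differential Equations of Second Order}; Springer, 2001.

\bibitem{BG73} Brudnyi, Yu.A.; Ganzburg, M.I. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.} \textbf{1973}, \emph{7}, 345--356.

\bibitem{T12} Teschl, G. \emph{Ordinary Differential Equations and Dynamical Systems}; American Mathematical Society, 2012.

\bibitem{BBL02} Bagby, T.; Bos, L.; Levenberg, N. Multivariate simultaneous approximation. \emph{Constr. Approx.} \textbf{2002}, \emph{18}, 569--577.

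\bibitem{T09} Tsybakov, A.B. \emph{Introduction to Nonparametric Estimation}; Springer, 2009.

\end{thebibliography}
\end{document}
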